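# Optimal Additive Noise for Local Information Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask which input-independent noise should be added to a bounded number to satisfy pure ϵ-local information privacy (LIP). For the uniform prior we find the exact answer at every ϵ. The optimal density has a Laplacian core of rate 2 sinh ϵ and tails that solve a delay equation. Its magnitude is stochastically smallest, so it minimizes all costs that increase with the error at once. Among continuous positive prior densities, only the uniform one admits such a noise when ϵ is large. For every prior with full support on an interval and every ϵ ≥ 2, we characterize the least p-th moment of the noise, p ≥ 1, up to factors depending only on p. We also obtain the exact leading constant as ϵ → 0 and, for continuous positive densities and p > 1, as ϵ → ∞. For these densities the least noise power decays as $e^{-\epsilon}$, compared with $e^{-2\epsilon/3}$ for the staircase mechanism and $\epsilon^{-2}$ for the best Laplacian noise.**

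***Index Terms*— Local information privacy, additive noise, staircase mechanism, stochastic dominance.**

## I. Introduction

Adding independent noise is the simplest way to privatize a number. Under differential privacy (DP) [2], the best noise is known. It has a staircase-shaped density, found by Geng and Viswanath [3] and by Soria-Comas and Domingo-Ferrer [4], whose step width is tuned to the cost function. For data of unit range, its mean absolute value is $e^{\epsilon/2}/(e^\epsilon-1)$ and its power is asymptotic to $2^{-2/3}e^{-2\epsilon/3}$ as $\epsilon\to\infty$, each under the corresponding tuning [3].

Local information privacy (LIP) [5], [6] relaxes local DP (LDP) by bounding the ratio of posterior to prior for one given prior. Jiang, Seif, Tandon and Li [1], extending [7], use this relaxation to reduce additive noise. They fix a Laplacian or Gaussian shape and adapt its scale to the prior. For continuous data and pure LIP they first discretize the input. The gain of their input-independent Laplacian mechanism depends on the smallest prior probability, and it vanishes as the discretization is refined.

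Later work evaluates standard noise distributions under related leakage measures [8], [9]. Optimal mechanisms without the additive restriction are described by polytopes on finite alphabets [10], [11], and undominated ones by extreme posteriors in general [12]. These methods choose the posterior of each output separately. They do not apply to additive noise, where one density determines all posteriors. To our knowledge, the optimal noise under LIP has not been identified for any continuous prior.

In this paper we let the prior determine the *shape* of the noise. This can change the exponential rate at which the error decays, which rescaling a Laplacian cannot do.

### A. Contributions

All results concern priors whose support is $[0,1]$.

(1) For the uniform prior and every $\epsilon>0$, we construct an ϵ-LIP noise that minimizes $\Pr(|N|>t)$ for all $t$ simultaneously (Theorem 1).

(2) For every prior, $p\ge1$ and $\epsilon\ge2$, we characterize the least value of $E|N|^p$ up to factors depending only on $p$ (Theorem 2). Both concentrated and thin regions of the prior force more noise. We compute the resulting exponent for all symmetric Beta priors.

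(3) We find the exact leading term as $\epsilon\to0$ for every prior, and as $\epsilon\to\infty$ for continuous positive densities and $p>1$ (Theorem 3).

(4) We show that, for a continuous positive density that is not uniform, no noise is optimal for all costs once ϵ is large (Theorem 4).

### B. Paper Organization

Section II gives the model. Section III solves the uniform case, and Section IV treats general priors. Section V compares the mechanisms numerically, and Section VI concludes. The proofs are in the appendices.

## II. Additive Noise Under Local Information Privacy

A user holds $X$ with a known prior $P$ whose support is $[0,1]$. Atoms are allowed, and other intervals are handled by rescaling. The user releases $Y=X+N$, where $N$ is independent of $X$. Utility is measured by a cost of the error $|Y-X|=|N|$. Table I lists the notation.

TABLE I: LIST OF SYMBOLS

| Symbol | Meaning |
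|---|---|
| $a,\ b,\ r$ | $e^{-\epsilon}$, $e^{\epsilon}$, and $b-a=2\sinh\epsilon$ |
| $\ell_\sigma(z)$ | Laplacian density $e^{-\lvert z\rvert/\sigma}/(2\sigma)$ |
| $(g*P)(y)$ | $E\,g(y-X)$ |
| $Q(\rho)$ | Concentration function $\sup_y P([y-\rho,y+\rho])$ |
| $\mathsf M\phi(z)$ | Sliding maximum $\sup_{x\in[0,1]}\phi(z+x)$ |
| $V_p(\epsilon)$ | Infimum of $E\lvert N\rvert^p$ over ϵ-LIP noises |

*Definition 1 (ϵ-LIP [1]):* The noise $N$ is ϵ-LIP if, for all Borel sets $B$ and $S$ with $P(S)>0$,
$$a\Pr(Y\in B)\le \Pr(Y\in B\mid X\in S)\le b\Pr(Y\in B).\tag{1}$$

*Lemma 1:* The noise $N$ is ϵ-LIP if and only if, for all $x\in[0,1]$ and all Borel $B$,
$$a\Pr(X+N\in B)\le\Pr(x+N\in B)\le b\Pr(X+N\in B).\tag{2}$$
Equivalently, $N$ has a density $g$ such that, for every $x\in[0,1]$ and almost every $z$,
$$g(z)\ge a\,(g*P)(z+x),\tag{L}$$
$$g(z)\le b\,(g*P)(z+x).\tag{U}$$

Each of (L) and (U) is preserved by positive multiples, by sums, and by convolution with a probability measure. We may therefore construct $g$ first and normalize it afterwards.

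Our baseline is the best Laplacian noise. The calculation is routine, and calculations of this kind appear in [7], [8].

*Proposition 1:* The density $\ell_{1/\lambda}$ is ϵ-LIP if and only if
$$\max\{Ee^{\lambda X},\,Ee^{\lambda(1-X)}\}\le e^\epsilon.\tag{3}$$

Both statements are proved in Appendix A. By full support, the largest $\lambda$ in (3) is $(1+o(1))\epsilon$ as $\epsilon\to\infty$. In this regime, the prior gives Laplacian noise no first-order gain over LDP.

## III. The Optimal Noise for the Uniform Prior

Call an interval of length one a *window*. For the uniform prior, (L) and (U) say that $g(z)$ is within a factor $e^\epsilon$ of the mass of every window containing $z$.

For $z\ge0$, let $W(z)$ be the most central window containing $z$. Thus $W(z)=[-\frac12,\frac12]$ for $z\le\frac12$, and $W(z)=[z-1,z]$ otherwise. For $\gamma\in(0,1]$, let $g_\gamma$ be the unique bounded even function with
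$$g_\gamma(z)=\begin{cases}e^{-rz},&0\le z<\gamma,\\[2pt] a\displaystyle\int_{W(z)}g_\gamma(s)\,ds,&z\ge\gamma.\end{cases}\tag{4}$$

*Theorem 1 (Optimal Noise):* Let $P$ be uniform on $[0,1]$ and let $\epsilon>0$. The equation
$$g_\gamma(1)=e^{-2\epsilon}\tag{5}$$
has a smallest root $\gamma\in(0,1)$. The noise $N^*$ with density proportional to $g_\gamma$ is ϵ-LIP, and every ϵ-LIP noise $N$ satisfies
$$\Pr(|N|>t)\ge\Pr(|N^*|>t)\qquad\text{for all }t\ge0.\tag{6}$$
Hence $N^*$ minimizes $E\,c(|N|)$ for every nondecreasing cost $c$.

The proof is in Appendix B. The competing noise need not be symmetric or unimodal.

On the core $|z|<\gamma$, the density falls as fast as (U) permits. It then drops to the smallest value that (L) permits and stays on that constraint. If $\gamma<\frac12$, this produces a flat shoulder on $[\gamma,\frac12]$.

Unlike the step width of the staircase, $\gamma$ does not depend on the cost. This is reminiscent of the universal optimality of geometric noise for counting queries under DP [13], although (6) concerns the raw release and involves no remapping.

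*Remark 1:* Equation (5) can be written in elementary functions. Put $\bar\gamma=\max\{\gamma,\frac12\}$ and $G(z)=\int_0^zg_\gamma$. Then $G(z)=(1-e^{-rz})/r$ on $[0,\gamma]$. If $\gamma<\frac12$, it continues linearly to $G(\frac12)=G(\gamma)/(1-a+2a\gamma)$. On $[\bar\gamma,1]$ we have $G'(z)=aG(z)+aG(1-z)$, so (5) becomes
$$e^{a(1-\bar\gamma)}G(\bar\gamma)+a\int_0^{1-\bar\gamma}e^{as}G(s)\,ds=a.\tag{7}$$

## IV. Optimal Noise for General Priors

### A. The Order of the Optimal Error

Two features of the prior limit how narrow the noise can be. A concentrated region creates a peak in the output density, and (L) forces a fraction of that peak to appear under every input. A thin region is a difficulty for (U), since other inputs must be moved there often enough to hide its own.

*Definition 2 (Feasible Scale):* Fix $p\ge1$. A number $\rho>0$ is feasible if

(i) $Q(\rho)\le e^\epsilon\rho^{p+1}$, and

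(ii) some random variable $Z$, independent of $X$, has $E|Z|^p\le\rho^p$ and $\Pr(|X+Z-x|\le\rho)\ge e^{-\epsilon}$ for all $x\in[0,1]$.

Every $\rho\ge1$ is feasible. Let $\rho_*$ be the infimum of the feasible scales.

*Theorem 2 (Order-Optimal Noise):* For each $p\ge1$ there is a constant $C_p$ such that, for every prior with support $[0,1]$ and every $\epsilon\ge2$,
$$128^{-p}\rho_*^p\le V_p(\epsilon)\le C_p\,\rho_*^p.\tag{8}$$

*Corollary 1:* Fix $p\ge1$ and let $\epsilon\to\infty$. If $P$ has an atom, then $V_p(\epsilon)=\Theta(e^{-p\epsilon/(p+1)})$. If $P=\mathrm{Beta}(\alpha,\alpha)$, then $V_p(\epsilon)=\Theta(e^{-p\epsilon/s})$, where
$$s=\begin{cases}p+1-\alpha,&0<\alpha\le1,\\ p,&1\le\alpha\le p,\\ \alpha,&p\le\alpha\le p+1,\\ p+1,&\alpha\ge p+1.\end{cases}\tag{9}$$

The proofs are in Appendix C. For squared error, a symmetric Beta prior improves on the staircase exponent $2/3$ exactly when $\alpha<3$. The benefit is not monotone in the concentration of the prior. For large ϵ, the bell-shaped $\mathrm{Beta}(3,3)$ needs far more noise than the uniform prior.

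*Remark 2 (Input-Dependent Noise):* The noise in [1] may also depend on $X$. With arbitrary dependence, the optimal $p$-th moment is $\Theta(e^{-\epsilon})$ for each fixed prior. Indeed, (1) gives $E|Y-X|^p\ge a\inf_yE|X-y|^p$.

For the upper bound, form $k=\lfloor b\rfloor+1$ equiprobable quantile cells, randomizing at atoms, and apply the randomized response of [1]. That is, report the left endpoint of the true cell with probability $1-a$, and of a uniformly random cell otherwise. The posterior-to-prior ratio lies between $a$ and $a+(1-a)k\le b$, and the cost is at most $a+1/k\le2a$.

Thus, for squared error and $\mathrm{Beta}(\alpha,\alpha)$, independent noise is order-optimal among all LIP mechanisms exactly when $1\le\alpha\le2$.

### B. Exact Leading Terms

*Theorem 3:* Let $P$ have support $[0,1]$.

1) Let $p\ge1$ and $R=\max\{EX,1-EX\}$. As $\epsilon\to0$,
$$V_p(\epsilon)\sim\Gamma(p+1)\,(R/\epsilon)^p,\tag{10}$$
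and Laplacian noise calibrated by (3) attains this asymptotically.

2) Let $p>1$, and let $P$ have a density $f$ that is continuous and positive on $[0,1]$ and zero elsewhere. As $\epsilon\to\infty$,
$$V_p(\epsilon)\sim e^{-\epsilon}\int_{-1}^1|z|^p\,\mathsf Mf(z)\,dz.\tag{11}$$

The proof is in Appendix D. Part 1 parallels the optimality of Laplacian noise in high-privacy DP [3] and under Lipschitz privacy [14]. The prior replaces the range of the data by its largest distance from the mean. In part 2, the shape of the prior enters through its sliding maximum. For the uniform prior, $E(N^*)^2$ is asymptotic to $1/(2\epsilon^2)$ as $\epsilon\to0$ and to $\frac23e^{-\epsilon}$ as $\epsilon\to\infty$.

### C. When One Noise Serves All Costs

*Theorem 4:* Let $P$ have a density that is continuous, positive and nonconstant on $[0,1]$. For all sufficiently large ϵ, no ϵ-LIP noise $N^*$ satisfies (6) against all ϵ-LIP noises $N$.

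The proof is in Appendix E. Widening the core flattens the peak of the output density, which lowers the floor imposed by (L). Small and large errors then compete. The uniform prior has no peak to flatten.

## V. Numerical Comparison

Table II compares mean absolute errors for the uniform prior. The first row is also the limit of the input-independent mechanism of [1, Theorem 6] under fine discretization. The last row uses the roots $\gamma\approx0.383$, $0.227$ and $0.062$ of (7). All entries are rounded, and no proof depends on them.

TABLE II: MEAN ABSOLUTE ERROR, UNIFORM PRIOR

| Noise | $\epsilon=1$ | $\epsilon=2$ | $\epsilon=4$ |
|---|---|---|---|
| Laplacian, ϵ-LDP | 1.000 | 0.500 | 0.250 |
| Staircase, ϵ-LDP [3] | 0.960 | 0.425 | 0.138 |
| Best Laplacian, ϵ-LIP | 0.571 | 0.312 | 0.174 |
| Optimal noise $N^*$, ϵ-LIP | 0.520 | 0.205 | 0.034 |

At $\epsilon=1$, most of the gain comes from calibrating the scale. At $\epsilon=4$, changing the shape gains a further factor of about five.

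## VI. Conclusion

We found the optimal independent noise under LIP for the uniform prior, and the order of the optimal moments for all priors with full support on an interval. The prior can improve the error exponent of the staircase mechanism, while atoms or sufficiently thin edges remove that improvement. The exact optimum for a nonuniform prior at a fixed ϵ remains open. By Theorem 4, it must in general depend on the cost.

## Appendix A: Proofs of Lemma 1 and Proposition 1

Averaging (2) over $x\in S$ gives (1). Conversely, integrate a nonnegative bounded continuous function against the measures in (1), and let $S$ run through shrinking neighborhoods of $x$. This gives (2) for such test functions, and hence for Borel sets.

Averaging the left inequality of (2) over Lebesgue-distributed $x$ shows that $X+N$ has a density. The right inequality then shows that $N$ has one. In terms of densities, (2) is (L) and (U). If $P$ has a bounded density, then $g*P$ is continuous, so the exceptional null set can be chosen independently of $x$.

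For $g=\ell_{1/\lambda}$, the triangle and Jensen inequalities give
$$\frac1{Ee^{\lambda|x-X|}}\le Ee^{-\lambda|x-X|}\le\frac{(g*P)(z+x)}{g(z)}\le Ee^{\lambda|x-X|}.$$
The last expression is convex in $x$, so it is largest at an endpoint. It is attained for $x=0$, $z\ge1$ and for $x=1$, $z\le-1$. This proves (3). ∎

## Appendix B: Proof of Theorem 1

We use the following maximum principle. Suppose $u$ is bounded, $u\le0$ a.e. on $[t-1,t]$, and $u(z)\le a\int_{z-1}^zu$ for a.e. $z\ge t$. Then $u\le0$ a.e. on $[t-1,\infty)$, because the essential supremum $D$ of $u_+$ satisfies $D\le aD$.

*Step 1: The family $g_\gamma$.* The right side of (4) is a contraction with factor $a$ on bounded even measurable functions. It preserves the bounds $0\le g(z)\le e^{-\epsilon|z|}$, since $r\ge\epsilon$ and $|s|\ge z-1$ on $W(z)$. Hence $g_\gamma$ exists, is unique and is integrable.

Let $H_\gamma(z)=a\int_{W(z)}g_\gamma$, which is Lipschitz in $z$. From (4),
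$$\|H_\gamma\|_\infty\le\frac{2a\gamma}{1-a},\qquad\|H_\gamma-H_{\gamma'}\|_\infty\le\frac{2a|\gamma-\gamma'|}{1-a}.$$
The jump $J(\gamma)=e^{-r\gamma}-H_\gamma(\gamma)$ is therefore continuous, and $J(0+)=1$. Moreover,
$$J(1)=e^{-r}\Big(1-a\,\frac{e^r-1}{r}\Big)<0,$$
because $(e^r-1)/r>e^{r/2}>b$. Let $\gamma_0\in(0,1)$ be the first zero of $J$. From now on $\gamma\le\gamma_0$, $g=g_\gamma$ and $\bar\gamma=\max\{\gamma,\frac12\}$.

*Step 2: $g$ is nonincreasing on $[0,\infty)$.* On $[0,\bar\gamma]$, this holds because $J(\gamma)\ge0$ and $H_\gamma$ is constant on $[0,\frac12]$. For a.e. $z>\bar\gamma$,
$$g'(z)=a\big(g(z)-g(z-1)\big).$$
Put $\tilde g(z)=g(\max\{z,\bar\gamma\})$. Since $g\ge\tilde g$ on $[\bar\gamma-1,\infty)$, we get $\tilde g'(z)\le a\int_{z-1}^z\tilde g'$ for a.e. $z>\bar\gamma$. The maximum principle gives $\tilde g'\le0$.

*Step 3: The function $\Delta(z)=g(z+1)-a^2g(z)$.* We record four facts.

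(a) $\Delta(z)=\Delta(0)e^{az}$ on $[0,\gamma)$. Indeed, $a^2r=a-a^3$, so on this interval
$$\Delta'(z)=ag(z+1)-ag(z)+a^2rg(z)=a\Delta(z).$$

(b) $\Delta(-z)\ge\Delta(z)$ for $z\in[0,\frac12]$, by evenness and Step 2.

(c) $\Delta(z)=a\int_{z-1}^z\Delta$ for $z\ge\bar\gamma$, by (4).

(d) If $\gamma\le\frac12$, then $\Delta\ge0$ on $[\gamma,\frac12]$.

To prove (d), let $m_0$ and $m_1$ be the integrals of $g$ over $[-\frac12,\frac12]$ and $[\frac12,\frac32]$. Integrating (4) over the second interval gives
$$m_1=a\int_{-1/2}^{1/2}(s+\tfrac12)g(s)\,ds+a\int_{1/2}^{3/2}(\tfrac32-s)g(s)\,ds\ge\frac a2(m_0+m_1).$$
Here the first integral is $m_0/2$ by evenness. The second is at least $m_1/2$ because both factors are nonincreasing. Thus $m_1\ge am_0/(2-a)\ge a^2m_0$. For $z\in[\gamma,\frac12]$ it follows that
$$g(z+1)\ge g(\tfrac32)=am_1\ge a^3m_0=a^2g(z).$$

*Step 4: Existence of the root.* The quantity $\Delta(0)=H_\gamma(1)-a^2$ is continuous in $\gamma$ and tends to $-a^2$ as $\gamma\to0$. We claim that it is nonnegative at $\gamma=\gamma_0$. There $g$ is continuous, so (a) extends to $z=\gamma_0$.

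If $\gamma_0\le\frac12$, the claim follows from (d). Suppose $\gamma_0>\frac12$ and $\Delta(0)<0$. By (a) and (b), $\Delta\ge\Delta(\gamma_0)$ on $[\gamma_0-1,\gamma_0]$. Then (c) gives $\Delta(\gamma_0)\ge a\Delta(\gamma_0)$, which is impossible since $\Delta(\gamma_0)<0$.

So (5) has a smallest root $\gamma\in(0,\gamma_0]$, which we now fix.

*Step 5: Privacy.* By (a), $\Delta=0$ on $[0,\gamma)$. By (d) and (b), $\Delta\ge0$ a.e. on $[-\frac12,\bar\gamma]$. Then (c) and the maximum principle give $\Delta\ge0$ a.e. on $[0,\infty)$.

Since $g$ is even and unimodal, the heaviest window containing $z\ge0$ is $W(z)$ and the lightest is $[z,z+1]$. Constraint (U) follows from
$$b\int_z^{z+1}g=b^2g(z+1)\ge g(z),$$
with equality on $[0,\gamma)$.

Constraint (L) reads $g\ge H_\gamma$, and it is an equality for $z\ge\gamma$. For $\frac12\le z<\gamma$, the window $W(z)$ lies in $[-z,z]$, where $g$ is exponential. Hence $g(z)-H_\gamma(z)=J(z)\ge0$. For $z<\frac12$, we have $g(z)\ge g(\frac12)\ge H_\gamma(\frac12)=H_\gamma(z)$.

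*Step 6: Optimality.* Let $N$ be ϵ-LIP. The window constraints are invariant under reflection, so we may symmetrize $N$ without changing the law of $|N|$. Let $T(z)=\Pr(N>z)$, so that $T(-z)=1-T(z)$.

Constraint (U) for the window $[z,z+1]$ gives $T'(z)+bT(z)\ge bT(z+1)$ a.e. Therefore
$$T(z)\ge\tfrac12e^{-bz}+\int_0^zbe^{-b(z-s)}T(s+1)\,ds,\qquad0\le z\le\gamma.\tag{12}$$
Integrating (L) for the windows $[s-1,s]$ over $s\ge z$ gives
$$T(z)\ge a\int_{z-1}^zT=a(1-z)_++a\int_{|z-1|}^zT,\qquad z\ge\bar\gamma.\tag{13}$$
If $\gamma<\frac12$, then (L) for the central window gives
$$T(z)\ge a(\tfrac12-z)+\big(1-a(1-2z)\big)T(\tfrac12),\qquad\gamma\le z\le\tfrac12.\tag{14}$$

By Step 5, the tail $T^*$ of $N^*$ satisfies (12)–(14) with equality. Let $D=\sup_{z\ge0}(T^*(z)-T(z))$, which is nonnegative. Subtracting in (12) bounds $T^*-T$ by $(1-e^{-b\gamma})D$ on $[0,\gamma]$. Subtracting in (13), and then in (14), bounds it by $aD$ on $[\gamma,\infty)$. Both factors are less than one, so $D=0$. This is (6). ∎

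## Appendix C: Proofs of Theorem 2 and Corollary 1

The following lemma adds a floor to a given core.

*Lemma 2:* Let $\epsilon\ge2$, and let $\phi$ be a bounded continuous density with $\mathsf M(\phi*P)\le K\ell_1$. Define
$$u=a\,\mathsf M(\phi*P)+2eKa^2\ell_1.$$
Then $u\le2aK\ell_1$, the function $u$ satisfies (U), and $\phi+u$ satisfies (L).

*Proof:* Since $2ea\le1$, we have $2eKa^2\ell_1\le u\le2aK\ell_1$. A shift of at most one changes $\ell_1$ by a factor of at most $e$. Hence
$$b(u*P)(z+x)\ge2aK\ell_1(z)\ge u(z),\qquad a(u*P)(z+x)\le2eKa^2\ell_1(z).$$
The first inequality is (U). The second gives $a((\phi+u)*P)(z+x)\le u(z)$, which implies (L). ∎

For a Laplacian core with $\sigma\le\frac12$, we have
$$\mathsf M(\ell_\sigma*P)\le9\,\frac{Q(\sigma)}\sigma\,\ell_1.\tag{15}$$
To see this, put $t=z+x-X$, so that $e^{-|t|/\sigma}\le e^{1-|z|}e^{-|t|/(2\sigma)}$. Splitting the line into intervals of length $2\sigma$ gives $Ee^{-|t|/(2\sigma)}\le2Q(\sigma)/(1-e^{-1})$. Finally, $2e/(1-e^{-1})<9$.

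We also use $Q(k\rho)\le kQ(\rho)$ for positive integers $k$. In addition, for any random variable $U$ and $3k\rho\le\frac12$,
$$\inf_{x\in[0,1]}\Pr(|U-x|\le3k\rho)\ge k\inf_{x\in[0,1]}\Pr(|U-x|\le\rho).\tag{16}$$
This follows by placing $k$ disjoint intervals with centers $3\rho$ apart, starting at $x$ and moving toward the farther endpoint.

*Lower bound in (8).* Let $N$ be ϵ-LIP with finite $p$-th moment. Put $\rho=2(E|N|^p)^{1/p}$, so that $\Pr(|N|\le\rho)\ge\frac12$. We show that $64\rho$ is feasible. We may assume $\rho\le1/16$.

By (2), $\Pr(|X+N-x|\le\rho)\ge a/2$ for all $x\in[0,1]$. Applying (16) with $k=2$ proves (ii) with $Z=N$.

For any $y$ and any $x\in[0,1]$, (2) also gives
$$\Pr(|x+N-y|\le2\rho)\ge a\Pr(|X+N-y|\le2\rho)\ge\frac a2P([y-\rho,y+\rho]).$$
Integrate over those $x\in[0,1]$ with $|x-y|\ge\frac14$, a set of length at least $\frac12$. The event on the left then forces $|N|\ge\frac18$. For fixed $N$, it holds on a set of $x$ of length at most $4\rho$. By Markov's inequality,
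$$\frac a4Q(\rho)\le4\rho\Pr(|N|\ge\tfrac18)\le(4\rho)^{p+1}.$$
Thus $aQ(64\rho)\le64\cdot4^{p+2}\rho^{p+1}\le(64\rho)^{p+1}$, which is (i).

*Upper bound in (8).* Let $\rho$ be feasible, with $Z$ as in (ii), and put $\sigma=18\rho$. If $\sigma>\frac12$, the density $\ell_1$ is ϵ-LIP and its $p$-th moment is at most $\Gamma(p+1)(36\rho)^p$. Otherwise, (16) gives $\Pr(|X+Z-x|\le\sigma)\ge6a$ for all $x\in[0,1]$.

Let $\nu$ be the law of $Z_1+\dots+Z_\tau$. Here the $Z_i$ are independent copies of $Z$, and $\tau$ is independent of them with $\Pr(\tau=k)=2^{-k-1}$ for $k\ge0$. The density $g_0=\nu*\ell_\sigma$ satisfies
$$g_0(z)\ge\tfrac12Eg_0(z-Z),\qquad g_0(z+t)\ge e^{-|t|/\sigma}g_0(z).$$
Consequently,
$$(g_0*P)(z+x)\ge\tfrac12Eg_0(z+x-X-Z)\ge\frac{6a}{2e}g_0(z)\ge ag_0(z),$$
so $g_0$ satisfies (U).

By (15) and (i), Lemma 2 applies to $\phi=\ell_\sigma$ with $K=9b\rho^p$. It gives $u\le18\rho^p\ell_1$. The function
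$$g=\nu*(\ell_\sigma+u)=g_0+\nu*u$$
satisfies (L) by its first form and (U) by its second.

After normalization, $g$ is the density of a sum of two independent variables. The first has law $\nu$ and $p$-th moment at most $\rho^pE\tau^p$. The second has $p$-th moment at most $\Gamma(p+1)(\sigma^p+18\rho^p)$. Minkowski's inequality completes the proof. ∎

*Proof of Corollary 1.* Constants may depend on $P$ and $p$, and we take $\rho\le1$. For any prior, let $Z$ be uniform on $[-1,1]$ with probability $\rho^p$, and zero otherwise. This satisfies (ii) whenever $\rho^{p+1}\ge2a$. If $P$ has an atom, then $Q(\rho)=\Theta(1)$, and (i) gives $\rho_*=\Theta(a^{1/(p+1)})$.

For the Beta prior, $Q(\rho)=\Theta(\rho^{\min\{\alpha,1\}})$. The threshold for (i) is therefore of order $a^{1/(p+1-\min\{\alpha,1\})}$. The choice $Z=0$ satisfies (ii) once $\rho^{\max\{\alpha,1\}}\ge Ca$. This settles $\alpha\le1$ and gives all the upper bounds.

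For $\alpha>1$, put $j=\min\{\alpha,p+1\}$. The density is at most $Cx^{j-1}$ on $[0,1]$. Since $j-1\le p$, condition (ii) at $x=0$ implies
$$a\le\Pr(|X+Z|\le\rho)\le2C\rho\,E(|Z|+\rho)^{j-1}\le C(2\rho)^j.$$
Together with (i), this gives the lower bound with $s=\max\{p,j\}$. ∎

## Appendix D: Proof of Theorem 3

*Part 1.* The largest $\lambda$ in (3) is $(1+o(1))\epsilon/R$, which gives the upper bound.

For the converse, we may assume $R=EX$, after replacing $(X,N)$ by $(1-X,-N)$ if necessary. Let $S_k$ be a sum of $k$ independent copies of $X$, independent of $N$. Iterating (2) with $x=0$ shows that the laws of $N$ and $N+S_k$ are within a factor $b^k$ of each other. With $\eta=\Pr(S_k\le t)$, we get
$$\Pr(N>t)\ge a^k\Pr(N+S_k>t)\ge a^k\Pr(N\ge0)-\eta,$$
$$\Pr(N<-t)\ge\Pr(N+S_k<0)-\eta\ge a^k\Pr(N<0)-\eta.$$
Hence $\Pr(|N|>t)\ge a^k-2\eta$.

Fix $v,\delta>0$, and take $t=v/\epsilon$ and $k=\lceil(1+\delta)t/R\rceil$. By the law of large numbers, $\eta\to0$ as $\epsilon\to0$. Letting $\delta\to0$ afterwards shows that every family of ϵ-LIP noises has
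$$\liminf_{\epsilon\to0}\Pr(\epsilon|N|>v)\ge e^{-v/R}.$$
Integrating against $pv^{p-1}dv$ and applying Fatou's lemma proves (10).

*Part 2.* We prove a more general statement, which is also used in Appendix E.

*Lemma 3:* Let $f$ be as in Theorem 3, part 2. Let $c\ge0$ be measurable with at most polynomial growth, and let $\epsilon\to\infty$ along a sequence.

1) If $N_\epsilon$ is ϵ-LIP and tends to zero in probability, then $\liminf b\,Ec(N_\epsilon)\ge\int c\,\mathsf Mf$.

2) Let $\nu$ be a probability measure on $[-\frac12,\frac12]$, and put $\sigma=ea/\min_{[0,1]}f$. There are ϵ-LIP noises with
$$Ec(N_\epsilon)\le\int c\,(\nu*\ell_\sigma)+a\int c\,\mathsf M(f*\nu)+o(a).$$

*Proof:* For 1), the output density $Ef(y-N_\epsilon)$ tends to $f(y)$ at each $y\in(0,1)$. By (L), the noise densities satisfy $\liminf b\,g_\epsilon(z)\ge\mathsf Mf(z)$ a.e. Fatou's lemma applies.

For 2), take ϵ large enough that $\sigma\le\frac12$. Then $Ee^{-|x-X|/\sigma}\ge\sigma\min f/e=a$ for all $x\in[0,1]$. So $\ell_\sigma$ satisfies (U), and hence so does $\phi=\nu*\ell_\sigma$. By (15), $\mathsf M(\phi*P)\le K\ell_1$ with $K=18e^{1/2}\max f$. By Lemma 2, $\phi+u$ satisfies both constraints, and its mass is at least one.

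The function $f*\nu$ is bounded and upper semicontinuous. Since $\sigma\to0$, it follows that $\limsup\mathsf M(\phi*P)\le\mathsf M(f*\nu)$ pointwise. The reverse Fatou lemma, with dominating function $Kc\ell_1$, gives the bound. ∎

Take $c(z)=|z|^p$ and $\nu=\delta_0$. The core contributes $\Gamma(p+1)\sigma^p=o(a)$, since $p>1$. This gives the upper bound in (11). Nearly optimal noises therefore tend to zero in probability, and Lemma 3, part 1 gives the lower bound. ∎

## Appendix E: Proof of Theorem 4

Suppose that noises $N^*_\epsilon$ satisfying (6) exist along a sequence $\epsilon\to\infty$. They minimize the second moment, so they tend to zero in probability. By Lemma 3,
$$\liminf b\Pr(|N^*_\epsilon|>t)\ge\Psi(t):=\int_{|z|>t}\mathsf Mf(z)\,dz.\tag{17}$$

Since $\mathsf Mf(z)\ge\max\{f(z),f(z+1)\}$, we have $\Psi(\frac12)\ge1$. If equality holds, continuity gives $\mathsf Mf(\pm\frac12)=f(\frac12)$. Then $f(\frac12)=\max f>1$, and $\mathsf Mf=\max f$ on $[-\frac12,\frac12]$. In either case there is $\kappa>2$ such that
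$$\Psi(\tfrac12-\delta)\ge1+\kappa\delta\qquad\text{for all small }\delta>0.\tag{18}$$

Now put $t=\frac12-\delta$, and let $\nu$ be uniform on $[-t,t]$. The density
$$h(y)=(f*\nu)(y)=\frac{P([y-t,y+t])}{2t}$$
is nondecreasing for $y\le t$ and nonincreasing for $y\ge1-t$. It equals $1+O(\delta)$ between these points, and it never exceeds $1/(2t)$. Thus $\mathsf Mh(z)=h(z)$ for $z\ge1-t$, and $\mathsf Mh(z)=h(z+1)$ for $z\le t-1$. It follows that
$$\int_{|z|>t}\mathsf Mh\le1-\int_t^{1-t}h+\frac{4\delta}{2t}=1+2\delta+O(\delta^2).$$

Apply Lemma 3, part 2 to the indicator of $|z|>t+\delta^2$. The core contributes at most $e^{-\delta^2/\sigma}=o(a)$. We obtain ϵ-LIP noises with
$$\limsup b\Pr(|N_\epsilon|>t+\delta^2)\le1+2\delta+O(\delta^2).$$
By (17) and (18), the corresponding lower limit for $N^*_\epsilon$ is at least $1+\kappa(\delta-\delta^2)$. For small $\delta$, this contradicts (6). ∎
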